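\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,array,tabularx,enumitem}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Res}{\mathcal R}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\def\epsilon{\varepsilon}
\def\phi{\varphi}

\title{The Aggregation Floor of Piecewise-Analytic Decentralized Methods with Node-Specific Regularizers}
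\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Jin, Wang, and Zeng obtain an $O(T^{-1})$ rate for smoothed decentralized Bregman proximal-gradient (SDBPG) methods with node-specific convex regularizers when two defect sequences are summable. Their hypotheses force the objective to have arbitrarily small subgradients at the network averages. We determine how small a subgradient any \emph{regular protocol} can guarantee. Such a protocol may run forever and use randomness and arbitrary discrete messages; its real messages and outputs must be piecewise analytic in the data, which allows exact proximal steps. For $N\ge2$ nodes with $G$-Lipschitz convex regularizers on $\R^d$, the answer is $0$ for $d=1$, $(G/N)\cot(\pi/2N)$ for $d=2$, and $(1-1/N)G$ for $d\ge N$. In every dimension it is $(1-\Theta(1/\min\{N,d\}))G$. The hard problems are strongly convex with partly smooth regularizers. On almost all of them, a regular method whose consensus and optimality errors vanish has a nonvanishing aggregation defect. In sufficiently high dimension, for nonnegative data with $p$ real parameters per regularizer, reaching a level strictly between $(1-(k+1)/N)G$ and $(1-k/N)G$ takes $kp+O(1)$ real messages in the worst case, where $1\le k<N$. A separate example shows that the aggregation defect of SDBPG can also persist for a common $\ell_1$ penalty under strict complementarity.
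\end{abstract}

\section{Introduction}
Agents in a sensing or learning network often hold different structural priors as well as different data. Each prior enters the common objective as a nonsmooth convex penalty, and only its owner can evaluate the corresponding proximal map. A proximal step then places the local iterate exactly on the owner's active structure. Whether the network can produce one point that lies on all these structures together is a separate question.

This question underlies the analysis of \citet{xu2026composite}, who extend the SDBPG method of \citet{pu2024smoothed} to node-specific regularizers and stochastic gradients. Their bound on the squared proximal residual after $T$ iterations has the form
\[
\frac CT\Big(1+\sum_{t=1}^T(\eta_t+\zeta_t)\Big).
\]
The motion defect $\eta_t$ records changes in the selected subgradients. The aggregation defect $\zeta_t$ records how far their sum is from being a subgradient at the network average. The rate $O(T^{-1})$ follows when both are summable, and summability is verified by assuming that the nodes and their average identify a common active structure. It is natural to try to remove this assumption, through a nondegeneracy condition, a sharper analysis, or a better algorithm.

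For partly smooth regularizers, we show that none of these can establish summability. Summable defects imply that the distance from zero to the subdifferential of the objective vanishes along the averages. We call this distance the aggregate residual. With a common regularizer, the proximal-gradient method makes it arbitrarily small. With node-specific regularizers in dimension at least two, it has a positive worst-case floor, even after infinitely many rounds.

The floor is not caused by a weak oracle. In our model each node knows its own functions completely and may broadcast to all others. The restriction, which we call regularity, is that real messages and outputs depend piecewise analytically on the data. Some restriction is needed, since an unrestricted real number can encode an entire regularizer. The main contributions are:
\begin{enumerate}[leftmargin=2em]
\item \emph{A lower bound for all regular protocols.} For $N\ge2$ nodes with $G$-Lipschitz regularizers in dimension $d\ge2$, we construct a random strongly convex problem on which, almost surely, every point produced has aggregate residual above $(\kappa(N,d)-\epsilon)G$. Here $\kappa(N,d)$ is an extremal constant for $N$ lines in $\R^d$. For $d\ge N$ it equals $1-1/N$, the guarantee obtained by discarding all regularizers but one.
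\item \emph{Upper bounds.} Local proximal steps on rational affine subspaces approach the level $\kappa(N,d)G$ for $d\le2$ and $d\ge N$, and the level $\sqrt{1-1/d}\,G$ for every $N$. This gives the floor exactly in the former cases, and its distance from $G$ within a factor of four in all cases.
\item \emph{The cost of going below the floor.} Suppose each regularizer has about $p$ real parameters. In dimension $d\ge k\binom Nk$, a regular protocol can guarantee a level below $(1-k/N)G$ only if $k$ nodes each send $p-O(1)$ real numbers. For nonnegative data with smooth losses, the total $kp+O(1)$ suffices for any fixed level above $(1-(k+1)/N)G$.
\item \emph{Consequences for defect accumulation.} On almost every hard problem, the accumulated defects of SDBPG grow linearly whenever the other hypotheses of \citep{xu2026composite} hold. The same is true in expectation under additive noise with vanishing average variance. We also give an open set of scalar $\ell_1$ problems on which SDBPG converges while its aggregation defect has a positive limit.
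\end{enumerate}
These results limit the scope of the finite-defect hypothesis. They do not contradict the conditional theorems of \citep{xu2026composite}, and they do not prevent iterates from approaching a solution.

\section{Related Work}
The relevant literature concerns nonsmooth oracle complexity, communication with real numbers, and active identification.

\paragraph{Lower bounds for nonsmooth and composite problems.}
Lower bounds on the objective gap are known for sums with individual proximal oracles \citep{woodworth2016tight} and for nonsmooth optimization over networks \citep{scaman2018optimal}. Recent work settles the complexity of Moreau-envelope stationarity for nonconvex--concave minimax problems \citep{pan2026optimal,wu2026lower}. All these targets can be reached in finite time. For a small subgradient at the output itself, \citet{zhang2020complexity} rule out finite complexity bounds for first-order methods on Lipschitz functions. A proximal oracle for the whole nonsmooth term removes that obstruction in composite problems. \citet{liu2025lower} prove finite lower bounds for affinely constrained composite problems, and their nearly matching splitting method returns a point \emph{near} an approximately stationary point. Our results show that a relaxation of this kind is necessary when the nonsmooth term is split among nodes.

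\paragraph{Communication with real messages.}
The model of smooth real-valued messages is due to \citet{abelson1980lower}. The closest precedent for our lower bound is the theorem of \citet{luo1991communication}: if two processors hold additive shares of the $n$ coefficients of a polynomial, computing a root takes $n$ smooth messages. The two-node planar case of our Lemma~\ref{lem:hidden} is a statement of the same kind. We need a version for $N$ space curves that are promised to meet, so the inputs are dependent, and we prove it by a direct induction on the messages. To our knowledge, the stationarity floor, its values, and the cost of each level below it are new.

\paragraph{Active structure and splitting.}
Partial smoothness describes the manifolds that proximal iterations identify \citep{lewis2002active}. In Douglas--Rachford splitting, each proximal output identifies its own manifold under a nondegeneracy condition on the limit \citep{liang2017local}. Identifiable manifolds can also fail to exist \citep{wang2026absence}. In our hard problems they exist, and it is their intersection that cannot be reached. The mechanism of Example~\ref{ex:lasso}, convergence to a degenerate dual solution, has been studied for linear programming by \citet{lu2023geometry}.

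\paragraph{Geometric tools.}
The constant $\kappa(N,d)$ belongs to the family of polarization constants; see \citep{ambrus2019polarization} for related problems. Our upper bound moves to the end of a chord along which a potential is concave, as in pipage rounding \citep{ageev2004pipage}. It then minimizes across a kink, as in the $\mathcal{VU}$-decomposition \citep{lemarechal2000u}.

Table~\ref{tab:comparison} compares the nearest lower bounds.

\begin{table}[!htbp]
\centering
\caption{Comparison with closely related lower bounds.}
\label{tab:comparison}
\small
\begin{tabularx}{\textwidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
\textbf{Work} & \textbf{Access} & \textbf{Target} & \textbf{Conclusion}\\
\midrule
This work & $N$ nodes; piecewise-analytic messages & Small subgradient of the objective & Positive floor for $d\ge2$; exact for $d\le2$ and $d\ge N$\\
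\addlinespace
\citep{zhang2020complexity} & Values and subgradients & Small subgradient & No finite bound\\
\addlinespace
\citep{liu2025lower} & Gradients, proximal maps, matrix products & (Near) $\epsilon$-stationarity & Condition number times $\epsilon^{-2}$\\
\addlinespace
\citep{luo1991communication} & Two processors; smooth messages & Exact polynomial root & One message per coefficient\\
\bottomrule
\end{tabularx}
\end{table}

\section{Problem Formulation and Protocol Model}
We state the consensus problem, recall SDBPG, and define the class of methods covered by the lower bounds. All norms are Euclidean.

\subsection{Consensus Model and Aggregate Residual}
There are $N\ge2$ nodes on a connected graph with edge set $\mathcal E$ and neighbor sets $\mathcal N_i$. Node $i\in[N]$ holds a differentiable loss $f_i$ and a finite convex regularizer $r_i$ on $\R^d$. The objective is
\[
F=\bar f+\bar r,\qquad \bar f=\frac1N\sum_{i=1}^Nf_i,\qquad \bar r=\frac1N\sum_{i=1}^Nr_i .
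\]
The \emph{aggregate residual} is
\begin{equation}\label{eq:residual}
\Res(x)=\dist\Big(0,\ \nabla\bar f(x)+\frac1N\sum_{i=1}^N\partial r_i(x)\Big),
\end{equation}
and $x$ is stationary if $\Res(x)=0$.

Suppose that $\nabla\bar f$ is $L$-Lipschitz, that $F\ge0$, and that one node can evaluate the proximal map of $\bar r$, as happens when all $r_i$ coincide. A proximal-gradient step $x\mapsto x^+$ with stepsize $1/L$ lowers $F$ by at least $\frac L2\|x^+-x\|^2$ and satisfies $\Res(x^+)\le2L\|x^+-x\|$. Starting at the origin therefore gives
\begin{equation}\label{eq:pg}
\min_{1\le t\le T}\Res(x^t)^2\le\frac{8LF(0)}T .
\end{equation}

\subsection{Composite and Stochastic SDBPG}
Let $\phi$ be $\frac12\|x\|^2$ or $\frac12\|x\|^2+\frac14\|x\|^4$, with Bregman divergence $D_\phi$. From $x_i^0=z_i^0$ and $y_{ij}^0=0$, the method of \citep{xu2026composite} computes
\begin{equation}\label{eq:sdbpg}
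\begin{aligned}
y_{ij}^{t+1}&=y_{ij}^t+\alpha(x_i^t-x_j^t),\\
g_i^t&=\nabla f_i(x_i^t)+c_0\big(\nabla\phi(x_i^t)-\nabla\phi(z_i^t)\big)
+\sum_{j\in\mathcal N_i}\Big[\rho\big(\nabla\phi(x_i^t)-\nabla\phi(z_j^t)\big)+y_{ij}^{t+1}\Big],\\
x_i^{t+1}&=\argmin_x\big\{r_i(x)+\langle g_i^t,x\rangle+\lambda^{-1}D_\phi(x,x_i^t)\big\},\\
z_i^{t+1}&=\argmin_z\big\{\tfrac12\|z-x_i^{t+1}\|^2+\beta D_\phi(z,z_i^t)\big\}.
\end{aligned}
\end{equation}
The primal step selects the subgradient
\begin{equation}\label{eq:selected}
\xi_i^{t+1}=-g_i^t-\lambda^{-1}\big(\nabla\phi(x_i^{t+1})-\nabla\phi(x_i^t)\big)\in\partial r_i(x_i^{t+1}).
\end{equation}
The stochastic version adds to $g_i^t$ a conditionally centered error with conditional variance at most $(\sigma_i^t)^2$. We write $V_T=\sum_{t=0}^T\sum_i(\sigma_i^t)^2$.

\subsection{Regular Protocols}

\begin{definition}[Protocol]\label{def:protocol}
The nodes share a blackboard and a random seed that is independent of the problem. At each step, the board and the seed determine a speaker. The speaker writes one real number or one integer, computed from its own pair $(f_i,r_i)$, the board, and the seed. After each step, any node may announce a \emph{candidate} $\hat x\in\R^d$, computed from its own pair, the board, and the seed. Announcements are not written on the board. The run may be infinite, and it is assumed to be a Borel function of the seed and the data.
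\end{definition}

The board can simulate any network, and a connected network can simulate the board by flooding.

Call a map on a subset of a Euclidean space \emph{piecewise analytic} if there are countably many real-analytic maps on open sets, its \emph{branches}, such that at every point the map agrees with one of them. The rule that selects the branch is unrestricted. Compositions of such maps are piecewise analytic.

Below, \emph{definable} means definable in $\R_{\mathrm{an},\exp}$. A definable object is described by a first-order formula built from polynomial inequalities, the exponential, and analytic functions restricted to compact boxes. The analytic cell decomposition theorem of \citet{dries1994real} splits the domain of a definable map into finitely many analytic cells on which the map is analytic. A coordinate projection identifies each cell analytically with an open set, so definable maps are piecewise analytic.

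\begin{definition}[Regular protocol]\label{def:regular}
Consider a family of problems in which each pair $(f_i,r_i)$ is specified by finitely many real parameters. A protocol is \emph{regular on this family} if, for each fixed seed, every real message and every candidate is a piecewise-analytic function of the parameters of its node and the entries of the board. A protocol is \emph{regular} if it is regular on every definable family.
\end{definition}

\begin{remark}[Scope of the model]\label{rem:scope}
On a definable family, values, existing derivatives of any order, projections onto subdifferentials, and unique minimizers of definable subproblems are definable. Regular protocols can therefore use exact proximal steps, Newton steps, and line searches, with arbitrary discrete branching. In particular, \eqref{eq:sdbpg} is regular when the nodes write their states on the board and announce their average. It remains regular with additive noise drawn independently of the problem, since that noise can be included in the seed.
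\end{remark}

\section{Assumptions, Defects, and Hard Instances}
This section defines the floor, relates it to the defects, and introduces the regularizers used in the lower bound. Proofs are in Appendix~\ref{app:auxiliary}.

\subsection{Problem Class and the Floor}

\begin{assumption}[Lipschitz regularizers]\label{ass:class}
Each $f_i$ is continuously differentiable, each $r_i$ is convex and $G$-Lipschitz on $\R^d$, and $F$ has a stationary point. The constant $G>0$ is fixed.
\end{assumption}

\begin{definition}[Aggregation floor]\label{def:floor}
The floor $\Lambda(N,d)$ is the infimum of all $\ell\ge0$ with the following property: some regular protocol achieves $\inf_{\hat x}\Res(\hat x)\le\ell G$ with positive probability on every problem satisfying Assumption~\ref{ass:class}. Here $\hat x$ ranges over all candidates of the run.
\end{definition}

We compare the floor with the constant
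\begin{equation}\label{eq:kappa}
\kappa(N,d)=\max_{\|v_1\|=\dots=\|v_N\|=1}\ \min_{\|u\|=1}\ \frac1N\sum_{i=1}^N\dist(u,\R v_i),
\end{equation}
where all vectors lie in $\R^d$.

\begin{lemma}[Values of the line constant]\label{lem:kappa}
We have $\kappa(N,1)=0$, $\kappa(N,2)=\frac1N\cot\frac\pi{2N}$, and $\kappa(N,d)=1-\frac1N$ for $d\ge N$. In general,
\[
\kappa(N,d)\ge1-\frac{\lceil N/d\rceil}N,
\qquad
\liminf_{N\to\infty}\kappa(N,d)\ge1-\frac1{2d}-\frac3{2d(d+2)} .
\]
\end{lemma}

\subsection{Nonsmooth Defects and the Aggregate Residual}
For node iterates $x_i^t$ and selected subgradients $\xi_i^t\in\partial r_i(x_i^t)$, define the average, the consensus error, and the optimality error by
\[
\bar x^t=\frac1N\sum_ix_i^t,\qquad
S^t=\sum_{(i,j)\in\mathcal E}\|x_i^t-x_j^t\|^2,\qquad
B^t=\Big\|\sum_i\big(\nabla f_i(\bar x^t)+\xi_i^t\big)\Big\|.
\]
For SDBPG, also let $d_x^t=\sum_iD_\phi(x_i^{t+1},x_i^t)$ and $d_z^t=\sum_iD_\phi(z_i^{t+1},z_i^t)$. Given absorption constants $M,M'\ge0$, the defects of \citep[Definitions~4.5 and~4.6]{xu2026composite} are
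\[
\begin{aligned}
\zeta_t&=\Big[\dist^2\Big(\sum_i\xi_i^t,\sum_i\partial r_i(\bar x^t)\Big)-MS^t\Big]_+,\\
\eta_t&=\Big[\sum_i\|\xi_i^{t+1}-\xi_i^t\|^2-M'(d_x^t+d_x^{t-1}+d_z^{t-1})\Big]_+.
\end{aligned}
\]
Their stochastic versions $\zeta_t^s$ and $\eta_t^s$ take expectations inside the brackets, and $\eta_t^s$ may also absorb a multiple of the squared gradient errors at times $t-1$ and $t$. For any method, the triangle inequality gives
\begin{equation}\label{eq:triangle}
N\Res(\bar x^t)\le B^t+\sqrt{MS^t+\zeta_t}.
\end{equation}

By the \emph{standing SDBPG hypotheses} we mean those of \citep[Theorem~5.7]{xu2026composite} in the deterministic case and of \citep[Theorem~5.11]{xu2026composite} in the stochastic case. For finite convex regularizers they consist of two-sided relative smoothness near a forward-invariant compact set, a lower-bounded Lyapunov sequence, and admissible parameters. They do not include summability of the defects.

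\begin{proposition}[Defects control the aggregate residual]\label{prop:defects}
Under the standing SDBPG hypotheses, there is $C<\infty$ such that, for all $T\ge1$,
\[
\sum_{t=1}^T\Res(\bar x^t)^2\le C\Big(1+\sum_{t=1}^T(\eta_t+\zeta_t)\Big).
\]
In the stochastic case, $\sum_{t=1}^T\E\,\Res(\bar x^t)^2\le C\big(1+V_T+\sum_{t=1}^T(\eta_t^s+\zeta_t^s)\big)$.
\end{proposition}

\subsection{Regularizers with Curved Kinks}\label{sec:hard}
The distance to a line is nonsmooth exactly on that line. We give each node a slightly bent line, and make all the resulting curves pass through a hidden point.

Let $d\ge2$ and $\delta>0$, and let $v_1,\dots,v_N$ attain the maximum in \eqref{eq:kappa}. Let $\Pi_i\in\R^{(d-1)\times d}$ have orthonormal rows spanning $v_i^\perp$. For $l\ge1$, let $b_l\in\R^{d-1}$ be the unit vector in the direction $(1,l,\dots,l^{d-2})$. Any $d-1$ of the vectors $b_l$ are linearly independent. For a bounded sequence $\theta=(\theta(l))_{l\ge1}$, set
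\begin{equation}\label{eq:curve}
\psi(t)=\frac t{\sqrt{1+t^2}},\qquad
\gamma_\theta(t)=\delta\sum_{l\ge1}8^{-l}\theta(l)\,\psi(t)^l\,b_l,\qquad
h_i(x,\theta)=\Pi_ix-\gamma_\theta(\langle v_i,x\rangle).
\end{equation}
Draw $s$ uniformly from the ball $\{\|s\|\le\delta G\}$. Independently, draw sequences $\theta_1,\dots,\theta_N$ with independent entries uniform on $[-1,1]$. With $c_i=h_i(s,\theta_i)$, define
\begin{equation}\label{eq:hard}
f_i(x)=\tfrac12\|x\|^2,\qquad
r_i(x)=\frac G{1+2\delta}\Big(\|h_i(x,\theta_i)-c_i\|+\delta\sqrt{1+\langle v_i,x\rangle^2}\Big).
\end{equation}
The data of node $i$ are determined by $(c_i,\theta_i)$. Thus the node knows the curve $\mathcal M_i=\{x:h_i(x,\theta_i)=c_i\}$, but not the position of $s$ on it.

\begin{lemma}[Properties of the hard problems]\label{lem:hard}
Each $r_i$ in \eqref{eq:hard} is nonnegative, convex, $G$-Lipschitz, and partly smooth relative to $\mathcal M_i$. For every $x\ne s$,
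\[
\Res(x)\ge\frac{F(x)-F(s)}{\|x-s\|}\ge\big(\kappa(N,d)-5\delta\big)G .
\]
\end{lemma}

For small $\delta$, the point $s$ is therefore the minimizer, and zero lies in the interior of $\partial F(s)$. In particular, these problems satisfy the usual nondegeneracy condition.

\section{Main Theoretical Results}
We first bound the floor from both sides. We then count the messages needed to go below it when the regularizers have finite descriptions, and finally return to the defects.

\subsection{The Aggregation Floor}

\begin{theorem}[Lower bound for regular protocols]\label{thm:lower}
Let $d\ge2$ and $0<\ell<\kappa(N,d)$. Draw the problem \eqref{eq:hard} with $5\delta<\kappa(N,d)-\ell$. For every regular protocol, with probability one, all candidates of the run satisfy $\Res(\hat x)>\ell G$.
\end{theorem}

For the upper bound, call an affine subspace \emph{rational} if it is defined by linear equations with rational coefficients. Rational points and $\R^d$ itself are included. Let $\mathcal Z$ be the countable set of local proximal points
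\begin{equation}\label{eq:list}
\argmin_{x\in A}\big\{r_i(x)+\tfrac12\|x-q\|^2\big\},
\qquad i\in[N],\quad A\text{ rational},\quad q\in A\cap\mathbb Q^d .
\end{equation}
Announcing these points in a fixed order is a deterministic regular protocol.

\begin{theorem}[Upper bound by local proximal points]\label{thm:upper}
Let Assumption~\ref{ass:class} hold, and put
\[
\ell_\star=\kappa(N,2)\quad\text{if }d=2,\qquad
\ell_\star=\min\Big\{1-\frac1N,\ \sqrt{1-\frac1d}\Big\}\quad\text{otherwise}.
\]
For every stationary point $x^\star$ and every $\epsilon>0$, some $\hat x\in\mathcal Z$ satisfies $\|\hat x-x^\star\|\le\epsilon$ and $\Res(\hat x)\le\ell_\star G+\epsilon$.
\end{theorem}

\begin{corollary}[Value of the floor]\label{cor:floor}
For $N\ge2$,
\[
\Lambda(N,1)=0,\qquad
\Lambda(N,2)=\frac1N\cot\frac\pi{2N},\qquad
\Lambda(N,d)=1-\frac1N\quad(d\ge N).
\]
In every dimension,
\[
\frac1{2\min\{N,d\}}\le1-\Lambda(N,d)\le\frac2{\min\{N,d\}} .
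\]
For fixed $d$, every limit point of $\Lambda(N,d)$ as $N\to\infty$ lies between $1-\frac1{2d}-\frac3{2d(d+2)}$ and $1-\frac1{2d}$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} and Fubini's theorem give $\Lambda\ge\kappa$, and Theorem~\ref{thm:upper} gives $\Lambda\le\ell_\star$. Apply Lemma~\ref{lem:kappa}, together with $\sqrt{1-1/d}\le1-1/(2d)$ and $\lceil N/d\rceil/N\le2/\min\{N,d\}$.
\end{proof}

The planar floor thus tends to $2/\pi$ as the network grows. Theorem~\ref{thm:upper} determines which levels are attainable and gives no iteration bound. For nonnegative data with smooth losses, the case $k=0$ of Theorem~\ref{thm:price}(b) reaches $(1-1/N+\epsilon)G$ in $O(\epsilon^{-2})$ iterations.

\subsection{Communication below the Floor}
A regularizer with finitely many parameters can be written on the board. Each such disclosure lowers the attainable residual by $G/N$. In the worst case, no substantially cheaper way to obtain this gain exists.

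\begin{theorem}[Cost of each level]\label{thm:price}
Fix an integer $0\le k\le N-1$ and a level $\ell$ with $1-\frac{k+1}N<\ell<1-\frac kN$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Let $k\ge1$ and $d\ge k\binom Nk$. For every $p\ge N$ there is a distribution on a semialgebraic family of problems with the following properties. The losses are $\frac12\|x\|^2$. Each regularizer is nonnegative, convex, $G$-Lipschitz, and specified by at most $p+d$ parameters. The value $F(0)$ is bounded independently of $p$. For every protocol regular on this family, almost surely, no candidate with $\Res\le\ell G$ is announced until $k$ different nodes have each written more than $p-N$ real numbers.
\item Consider any definable family with nonnegative losses having $L$-Lipschitz gradients and nonnegative convex $G$-Lipschitz regularizers, each specified by at most $p+d$ parameters known to its node. Put $\epsilon=\ell-1+\frac{k+1}N$ and $T=1+\lfloor8LF(0)/(\epsilon G)^2\rfloor$. A protocol regular on this family announces a candidate with $\Res\le\ell G$ after at most $k(p+d)+(N+1)dT$ real messages.
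\end{enumerate}
\end{theorem}

For $k\ge1$ and $d\ge k\binom Nk$, the worst-case cost is therefore $kp+O(1)$ real messages as $p\to\infty$ with the other quantities fixed. Integer messages are free in part (a).

\subsection{Deterministic and Stochastic Defect Accumulation}

\begin{corollary}[Nonvanishing defects]\label{cor:defects}
Draw the problem as in Theorem~\ref{thm:lower}.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item \emph{Regular methods.} Let a regular protocol write iterates $x_i^t$ on the board, and let $\xi_i^t\in\partial r_i(x_i^t)$. Almost surely, if $S^t\to0$ and $B^t\to0$, then
\[
\liminf_{t\to\infty}\zeta_t\ge(N\ell G)^2
\]
for every absorption constant $M$.
\item \emph{Deterministic SDBPG.} Fix the graph, kernel, parameters, and initial points in \eqref{eq:sdbpg}. For almost every problem, the standing SDBPG hypotheses imply
\[
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T(\eta_t+\zeta_t)>0 .
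\]
\item \emph{Stochastic SDBPG.} Part (b) holds for $\eta_t^s+\zeta_t^s$ if the additive noise is drawn independently of the problem and $V_T=o(T)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Announce every $\bar x^t$. Theorem~\ref{thm:lower} gives $\Res(\bar x^t)>\ell G$ for all $t$, almost surely. Part (a) follows from \eqref{eq:triangle}, and part (b) from Proposition~\ref{prop:defects}. By Fubini's theorem, for almost every problem the residual bound holds almost surely in the noise. The stochastic part of Proposition~\ref{prop:defects} then gives (c).
\end{proof}

For $d\ge N$, the constant in (a) can be made arbitrarily close to $(N-1)^2G^2$. In (b) and (c), the defect-based upper bounds on the proximal residual do not tend to zero.

\section{An Example with a Common \texorpdfstring{$\ell_1$}{l1} Penalty}
By \eqref{eq:pg}, a common regularizer creates no floor. A particular method can still fail to aggregate. The defect experiment in \citep[Section~6.2]{xu2026composite} checks strict complementarity through the summed gradient and observes vanishing defects. The following example uses the algorithmic parameters of that experiment and shows that this check is not sufficient. We do not claim that these parameters lie in the admissible region of \citep{xu2026composite}.

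\begin{example}[The defect tends to the squared complementarity margin]\label{ex:lasso}
Take two adjacent nodes, $d=1$, the quadratic kernel, zero initial points, and
\[
(\lambda,\alpha,\beta,c_0,\rho)=(0.04,\,0.02,\,0.5,\,0.5,\,0.1).
\]
Let $r_i(x)=|x|$ and $f_i(x)=x^2-a_ix$, where $1<a_1<1.4$ and $|a_2|<0.5$. The minimizer is $0$, with strict-complementarity margin $2-a_1-a_2>0$.

Put $u^t=a_1-1-y_{12}^t$. We claim that, for all $t$,
\[
x_2^t=z_2^t=0,\qquad 0<u^t\le u^0,\qquad 0\le x_1^t\le u^t,\qquad 0\le z_1^t\le1.1\,u^t .
\]
This holds at $t=0$. If it holds at $t$, then $u^{t+1}=u^t-0.02x_1^t\in[0.98u^t,u^t]$. Soft-thresholding and smoothing give
\[
x_1^{t+1}=0.896x_1^t+0.02z_1^t+0.04u^{t+1}\in(0,u^{t+1}],
\qquad
z_1^{t+1}=\tfrac13(2x_1^{t+1}+z_1^t)\in[0,1.1u^{t+1}].
\]
At the second node, $-g_2^t=a_2+y_{12}^{t+1}+0.1z_1^t$ has magnitude below $0.5+0.4+0.044<1$. Hence $x_2^{t+1}=z_2^{t+1}=0$, which proves the claim.

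Since $u^t$ stays positive, $\sum_tx_1^t<\infty$. Thus $x_1^t$, $z_1^t$, and $u^t$ tend to zero, the last because $0.04u^t\le x_1^t$ for $t\ge1$. The method converges to the minimizer. However, $\bar x^t>0$ for every $t\ge1$, so $\sum_i\partial r_i(\bar x^t)=\{2\}$, whereas $\xi_1^t=1$ and $\xi_2^t\to a_1+a_2-1$. For every absorption constant,
\[
\zeta_t\longrightarrow(2-a_1-a_2)^2>0 .
\]
\end{example}

\section{Conclusion}
With node-specific Lipschitz regularizers in dimension at least two, regular protocols cannot guarantee a point at which the objective has a small subgradient. We found the exact floor for $d\le2$ and $d\ge N$ and the order of its distance from $G$ in every dimension. For finitely parametrized regularizers in high dimension, we also found the message cost of the levels below it. Finite defect accumulation therefore cannot be derived from strong convexity, partial smoothness, and nondegeneracy. A general convergence theory for node-specific regularizers has to avoid subgradients at a common iterate, as the lifted residual of \citep{xu2026composite} does.

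We have not determined $\Lambda(N,d)$ exactly for $3\le d<N$. Whether it equals $\kappa(N,d)$ in that range remains open.

\appendix

\section{Dependencies among the Results}
Theorem~\ref{thm:lower} and Theorem~\ref{thm:price}(a) combine the estimates of Lemma~\ref{lem:hard} with the communication bound in Lemma~\ref{lem:hidden}. Theorem~\ref{thm:upper} rests on Lemma~\ref{lem:reduction}, and Theorem~\ref{thm:price}(b) on \eqref{eq:pg}. Results of \citep{xu2026composite} are used only in Proposition~\ref{prop:defects}, and through it in Corollary~\ref{cor:defects}(b),(c).

\section{Auxiliary Proofs for the Main Statements}\label{app:auxiliary}

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
The case $d=1$ is immediate. Taking $u=v_1$ gives $\kappa\le1-1/N$. If the $v_i$ are distributed as evenly as possible among the coordinate vectors, then, for every unit $u$,
\[
\sum_i\dist(u,\R v_i)\ge\sum_i\big(1-\langle u,v_i\rangle^2\big)\ge N-\lceil N/d\rceil .
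\]
This proves the first general bound and the value for $d\ge N$.

In the plane, take $N$ equally spaced lines. By symmetry, the sum of distances has the form
\[
\sum_{j=0}^{N-1}\sin\Big(\vartheta+\frac{j\pi}N\Big)=\frac{\cos(\vartheta-\frac\pi{2N})}{\sin\frac\pi{2N}}\ge\cot\frac\pi{2N},
\qquad 0\le\vartheta\le\frac\pi N .
\]
For arbitrary lines, the sum of distances is the support function of a sum of $N$ centered segments of length two. If its minimum $R$ on the unit circle is positive, this sum is a polygon with perimeter $4N$ and at most $2N$ sides that contains a disc of radius $R$. Moving the sides inward until they touch the disc does not increase the perimeter. A circumscribed polygon with exterior angles $\vartheta_j$ has perimeter $2R\sum_j\tan(\vartheta_j/2)\ge4NR\tan\frac\pi{2N}$, by convexity of the tangent. Hence $R\le\cot\frac\pi{2N}$.

Finally, draw the $v_i$ independently and uniformly from the sphere. The functions $u\mapsto\dist(u,\R v_i)$ are $1$-Lipschitz, so the strong law of large numbers holds uniformly on the sphere. The limit is $\E\sqrt{1-X}$, where $X=\langle u,v_1\rangle^2$. Now use $\sqrt{1-X}\ge1-X/2-X^2/2$, $\E X=1/d$, and $\E X^2=3/(d(d+2))$.
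\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:defects}]
Let $e^t=\sum_i\|x_i^{t+1}-z_i^{t+1}\|^2$ and $e^{-1}=0$. The letter $C$ denotes constants independent of $t$ and $T$. Under the standing hypotheses, Lemmas~E.5 and~E.3 of \citep{xu2026composite} state that
\[
\sum_{t=0}^{T-1}(d_x^t+d_z^t+e^t)\le C\Big(1+\sum_{t=1}^T\eta_t\Big),
\qquad
S^t\le C(d_x^t+d_x^{t-1}+d_z^{t-1}+\eta_t)\quad(t\ge1).
\]
Compactness bounds $d_x^T$, so $\sum_{t=0}^TS^t\le C(1+\sum_{t=1}^T\eta_t)$ as well.

On the invariant compact set, $\nabla f_i$ and $\nabla\phi$ are Lipschitz and $D_\phi$ dominates a multiple of the squared distance \citep[Lemma~4.3]{xu2026composite}. Connectivity gives $\sum_i\|x_i^t-\bar x^t\|^2\le CS^t$. Summing \eqref{eq:selected} over $i$ cancels the multipliers and yields
\[
(B^{t+1})^2\le C(d_x^t+e^{t-1}+S^t).
\]
Square \eqref{eq:triangle} and sum over $t$ to obtain the deterministic claim.

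In the stochastic case, Lemmas~F.4 and~F.2 of \citep{xu2026composite} give the two quoted estimates in expectation, with $\eta_t^s$ in place of $\eta_t$. The first acquires the term $CV_T$, and the second acquires $C\sum_i((\sigma_i^t)^2+(\sigma_i^{t-1})^2)$. The bound on $\E(B^{t+1})^2$ acquires $C\sum_i(\sigma_i^t)^2$. The same summation completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
We have $|\psi|\le1$, $\psi'=(1+t^2)^{-3/2}\le1$, and $|\psi''|\le\frac32\psi'$. Since $\sum_ll(l+\frac12)8^{-l}<1$, every $\theta$ with entries in $[-1,1]$ satisfies
\begin{equation}\label{eq:gamma-bounds}
\|\gamma_\theta'(t)\|\le\delta,\qquad
\|\gamma_\theta''(t)\|\le\delta\psi'(t)=\delta\,\frac{d^2}{dt^2}\sqrt{1+t^2}.
\end{equation}
Hence, for $\|\nu\|\le1$, the function
\[
x\mapsto\langle\nu,h_i(x,\theta_i)-c_i\rangle+\delta\sqrt{1+\langle v_i,x\rangle^2}
\]
is convex and $(1+2\delta)$-Lipschitz. Taking the supremum over $\nu$ shows that $r_i$ is convex and $G$-Lipschitz. The map $h_i(\cdot,\theta_i)$ is a submersion, because $\partial_xh_i\,\Pi_i^\top=I$. The norm is partly smooth relative to the origin, so the chain rule of \citep{lewis2002active} gives partial smoothness of $r_i$.

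By \eqref{eq:gamma-bounds}, $\|h_i(x,\theta_i)-c_i\|\ge\|\Pi_i(x-s)\|-\delta\|x-s\|$. Also $\bar f(x)-\bar f(s)\ge-\delta G\|x-s\|$. With $\kappa=\kappa(N,d)\le1$, it follows that
\[
F(x)-F(s)\ge G\Big(\frac{\kappa-2\delta}{1+2\delta}-\delta\Big)\|x-s\|\ge G(\kappa-5\delta)\|x-s\| .
\]
Convexity gives $F(x)-F(s)\le\Res(x)\|x-s\|$.
\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}
By Lemma~\ref{lem:hard}, it suffices to show that no candidate equals $s$. A node that does not know where $s$ lies on its curve cannot aim its messages at that location. The curve then remains movable there, which in turn hides $s$ from the other nodes. The next lemma turns this into an induction.

Fix $p$, and fix all entries $\theta_i(l)\in[-1,1]$ with $l>p$. We identify $\theta_i$ with its first $p$ entries. A variation $\dot\theta\in\R^p$ is extended by zeros when we write $\gamma_{\dot\theta}$. For $\omega=(s,\theta_1,\dots,\theta_N)\in\R^d\times\R^{Np}$, node $i$ holds
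\[
a_i(\omega)=(c_i,\theta_i),\qquad c_i=h_i(s,\theta_i).
\]
An \emph{analytic run} consists of speakers $i_1,\dots,i_{m+1}$ and real-analytic maps $\mu_1,\dots,\mu_{m+1}$ on open sets. They define messages and an output by
\[
y_j=\mu_j(a_{i_j},y_1,\dots,y_{j-1})\in\R\quad(j\le m),\qquad
\hat x=\mu_{m+1}(a_{i_{m+1}},y_1,\dots,y_m)\in\R^d .
\]
These are analytic functions of $\omega$ on the open set $\Omega$ where all of them are defined.

\begin{lemma}[The common point stays hidden]\label{lem:hidden}
Let $d\ge2$, and let $v_1,\dots,v_N$ be any unit vectors. If each node occurs at most $p-d+1$ times among $i_1,\dots,i_m$, then $\{\omega\in\Omega:\hat x=s\}$ is Lebesgue null.
\end{lemma}

\begin{proof}
Suppose otherwise. By analyticity, $\hat x=s$ on a nonempty open set $U\subseteq\Omega$. For $0\le n\le m$, let
\[
Q_{n,i}(\omega)=\big\{\dot\theta\in\R^p:\ \partial_\theta\mu_j(a_i,y_1,\dots,y_{j-1})\,\dot\theta=0\ \text{ for all }j\le n\text{ with }i_j=i\big\},
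\]
where $\partial_\theta$ holds $c_i$ and the earlier messages fixed. The bound on the number of messages gives $\dim Q_{n,i}\ge d-1$. Call node $i$ \emph{free at stage $n$} at $\omega$ if the linear map $\dot\theta\mapsto\gamma_{\dot\theta}(\langle v_i,s\rangle)$ sends $Q_{n,i}(\omega)$ onto $\R^{d-1}$.

\emph{Step 1: if $Q\subseteq\R^p$ is a subspace of dimension at least $d-1$, then $\dot\theta\mapsto\gamma_{\dot\theta}(t)$ sends $Q$ onto $\R^{d-1}$ for all but finitely many $t$.}
By Gaussian elimination, choose $\dot\theta^1,\dots,\dot\theta^{d-1}\in Q$ whose last nonzero entries are at distinct positions $l_1,\dots,l_{d-1}$. The determinant of the vectors $\gamma_{\dot\theta^j}(t)$ is a polynomial in $\psi(t)$. Its coefficient of degree $\sum_jl_j$ is a nonzero multiple of $\det(b_{l_1},\dots,b_{l_{d-1}})\ne0$. Since $\psi$ is injective, the determinant has finitely many zeros.

\emph{Step 2: suppose all nodes are free at stage $n$ on a nonempty open set $W$. Then, for each $i$, the set $W$ contains an arc along which $(a_i,y_1,\dots,y_n)$ is constant and $\langle v_i,s\rangle$ is strictly increasing.}
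Choose a point of $W$ at which the map $\Phi=(a_i,y_1,\dots,y_n)$ has maximal, and hence locally constant, rank. We construct a tangent vector $\dot\omega$ there. Put
\[
\dot s=v_i+\Pi_i^\top\gamma_{\theta_i}'(\langle v_i,s\rangle),\qquad\dot\theta_i=0 .
\]
For every node $j$,
\[
\dot c_j=\partial_xh_j(s,\theta_j)\,\dot s-\gamma_{\dot\theta_j}(\langle v_j,s\rangle).
\]
Our choice gives $\langle v_i,\dot s\rangle=1$ and $\dot c_i=0$. For $j\ne i$, freeness provides $\dot\theta_j\in Q_{n,j}$ with $\dot c_j=0$. The chain rule, applied to the messages in order, now gives $\dot y_1=\dots=\dot y_n=0$. Thus $\dot\omega\in\ker D\Phi$. By the constant rank theorem, the level set of $\Phi$ is locally a manifold with tangent space $\ker D\Phi$. A short arc in it with initial velocity $\dot\omega$ has the required properties.

\emph{Step 3: for each $n\le m$, all nodes are free at stage $n$ on some nonempty open subset of $U$.}
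For $n=0$, Step 1 excludes only finitely many hyperplanes. Suppose the claim holds at stage $n<m$ on $W$, and let $i=i_{n+1}$. The other nodes remain free at stage $n+1$, because their spaces do not change. Shrink $W$ to the open subset on which $\dim Q_{n+1,i}$ is minimal, and take the arc of Step 2 for node $i$.

The space $Q_{n+1,i}$ depends only on $(a_i,y_1,\dots,y_n)$, so it is constant along the arc. Meanwhile $\langle v_i,s\rangle$ ranges over an interval. By Step 1, node $i$ is free at stage $n+1$ at some point of the arc. The orthogonal projector onto $Q_{n+1,i}$ is continuous on $W$, since it projects onto the kernel of a continuous matrix of constant rank. Freeness therefore persists in a neighborhood of that point.

Finally, apply Step 2 with $n=m$ and $i=i_{m+1}$. Along the resulting arc in $U$, the output $\hat x$ is constant and $s$ is not. This contradicts $\hat x=s$ on $U$.
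\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $m$, and consider the Borel event that $s$ is announced after at most $m$ real messages. Put $p=m+d$, and condition on the seed and on all $\theta_i(l)$ with $l>p$. The series in \eqref{eq:curve} is analytic in the variable $\psi$ on $(-8,8)$, and $\psi(t)$ is semialgebraic with values in $[-1,1]$. Hence the problems parametrized by $(c_i,\theta_i)\in\R^{d-1}\times[-1,1]^p$ form a definable family.

Up to any announcement, there are countably many choices for the sequence of speakers, the values of the integer messages, and the branches of the real messages and of the candidate. Each choice defines an analytic run. Lemma~\ref{lem:hidden} applies to every such run with at most $m$ real messages. The conditional law of $\omega$ is absolutely continuous, so the event has conditional probability zero. Integrate and take the union over $m$. Almost surely no candidate equals $s$, and Lemma~\ref{lem:hard} completes the proof.
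\end{proof}

For Theorem~\ref{thm:price}(a), we use one copy of the construction for each set of $k-1$ nodes and leave those nodes out of that copy.

\begin{proof}[Proof of Theorem~\ref{thm:price}(a)]
Let $D$ range over the $(k-1)$-element subsets of $[N]$, and let $J=\binom N{k-1}$ be their number. For each $D$, introduce a block $x^D$ with coordinates $x_j^D$, $j\in[N]\setminus D$. Each block has dimension $n=N-k+1\ge2$, and $nJ=k\binom Nk$. We may assume $d=nJ$, since extra coordinates that appear only in the losses cannot decrease $\Res$.

In block $D$, for $i\notin D$, define $h_i^D$ by \eqref{eq:curve} in dimension $n$, where $v_i$ is the $i$th coordinate vector and $\Pi_i$ deletes that coordinate. Draw $s$ uniformly from $\{\|s\|\le\delta G\}$. Draw each $\theta_i$ uniformly from $[-1,1]^p$, independently, and extend it by zeros. With $c_i^D=h_i^D(s^D,\theta_i)$, set
\[
r_i(x)=\frac G{1+2J\delta}\bigg[\Big(\sum_{D\not\ni i}\|h_i^D(x^D,\theta_i)-c_i^D\|^2\Big)^{1/2}+\delta\sum_{D\not\ni i}\sqrt{1+(x_i^D)^2}\bigg].
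\]
This family is semialgebraic, and node $i$ has at most $p+d$ parameters. Writing the norm as a supremum of linear forms and applying \eqref{eq:gamma-bounds} in each block shows that $r_i$ is convex and $G$-Lipschitz. The same bounds control $F(0)$ independently of $p$.

Let $P_i$ be the coordinate projection that keeps $x_j^D$ when $i\notin D$ and $j\ne i$. Every coordinate is kept by exactly $N-k$ nodes. For a unit vector $u$, it follows that
\[
\sum_i\|P_iu\|\ge\sum_i\|P_iu\|^2=N-k .
\]
The first term in the bracket is at least $\|P_i(x-s)\|-\delta\|x-s\|$, and the second is $J\delta$-Lipschitz. As in Lemma~\ref{lem:hard},
\[
\Res(x)\ge\Big(1-\frac kN-5J\delta\Big)G\qquad(x\ne s).
\]
Choose $\delta$, independently of $p$, so that the right side exceeds $\ell G$.

Fix the seed and one of the countably many choices of speakers, integer messages, and branches that lead to an announcement. Suppose that at most $k-1$ nodes write more than $p-N$ real numbers in it, and choose $D$ containing all these nodes. Freeze $\theta_i$ for $i\in D$ and $s^{D'}$ for $D'\ne D$.

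The nodes in $D$ now have constant data. Their messages are analytic functions of earlier messages and can be eliminated by substitution. A candidate announced by one of them can be attributed to any other node. For $i\notin D$, all parameters of node $i$ are analytic functions of $(c_i^D,\theta_i)$. The block $\hat x^D$ is thus the output of an analytic run in dimension $n$, in which each node outside $D$ sends at most $p-N\le p-n+1$ messages. By Lemma~\ref{lem:hidden} and Fubini's theorem, $\hat x=s$ has probability zero. Take the countable union and integrate over the seed.
\end{proof}

\section{Proof of the Upper Bounds}\label{app:upper}
A node can locate a point at which its own subdifferential has full dimension. If no node can do so, we move the target subgradient to the boundary of the averaged subdifferential and pass to a hyperplane. A potential controls the total displacement over these steps.

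\paragraph{Notation.}
Let $A$ be a rational affine subspace with direction space $V$. For $x\in A$, let $\partial_Ar(x)\subseteq V$ be the subdifferential of the restriction of $r$ to $A$. For finite convex functions it is the orthogonal projection of $\partial r(x)$ onto $V$, and it is additive in $r$ \citep[Theorems~23.8 and~23.9]{rockafellar1970convex}. For $b\in V$, define
\[
\varrho_A(x,b)=\sup_{\epsilon>0}\ \inf\big\{\dist(b,\partial_A\bar r(y)):\ y\in\mathcal Z\cap A,\ \|y-x\|\le\epsilon\big\}.
\]
Given weights $w_1,\dots,w_N\ge0$ and $g\in\partial_A\bar r(x)$, define the slack
\[
\Delta_A(x,g)=\max\Big\{\sum_iw_i\big(\|\chi_i\|^2-\|\xi_i\|^2\big):\ \chi_i,\xi_i\in\partial_Ar_i(x),\ \frac1N\sum_i\xi_i=g\Big\}.
\]
It satisfies $0\le\Delta_A(x,g)\le G^2\sum_iw_i$.

Call the weights \emph{$k$-admissible} if the following holds for every subspace $V$ with $1\le\dim V\le k$ and all unit vectors $v_1,\dots,v_N\in V$: there is a unit vector $e\in V$ such that
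\begin{equation}\label{eq:admissible}
\Big\langle\frac1N\sum_iu_i,\ e\Big\rangle^2\le\sum_iw_i\|u_i\|^2
\qquad\text{whenever }u_i\in V\cap v_i^\perp .
\end{equation}

\begin{lemma}[Admissible weights]\label{lem:weights}
The zero weights are $1$-admissible. The weights $w_i=(1-1/d)/N$ are $d$-admissible. So are the weights $w_1=0$ and $w_i=(N-1)/N^2$ for $i\ge2$.
\end{lemma}

\begin{proof}
If $\dim V=1$, every $u_i$ is zero. For the second claim, some member $e$ of an orthonormal basis of $V$ satisfies $\frac1N\sum_i\langle e,v_i\rangle^2\ge1/d$. Since $|\langle u_i,e\rangle|\le\|u_i\|(1-\langle e,v_i\rangle^2)^{1/2}$, the Cauchy--Schwarz inequality gives \eqref{eq:admissible}. For the third claim, take $e=v_1$. The first summand vanishes, and Cauchy--Schwarz applies to the remaining $N-1$.
\end{proof}

\begin{lemma}[Dimension reduction]\label{lem:reduction}
Let $A$ be rational of dimension $k$, and let $x\in A$, $b\in V$, and $g\in K:=\partial_A\bar r(x)$. Then
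\begin{equation}\label{eq:reduction}
\varrho_A(x,b)^2\le\|g-b\|^2+\Delta_A(x,g)
\end{equation}
in each of the following cases:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $k\ge1$, the weights are $(k-1)$-admissible, and $g$ lies on the boundary of $K$ as a subset of $V$;
\item the weights are $k$-admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k=0$, the point $x$ lies in $\mathcal Z$ and both sides vanish. Let $k\ge1$ and assume (b) in dimension $k-1$. Write $K_i=\partial_Ar_i(x)$.

\emph{Part (a).}
Let $u\in V$ be a unit outer normal to $K$ at $g$, and put $m_i=\max_{\xi\in K_i}\langle\xi,u\rangle$. Then $\frac1N\sum_im_i=\langle g,u\rangle=\bar r'(x;u)$. We use the following property of points $y_t=x+tu+o(t)$ in $A$, as $t\downarrow0$:
\begin{equation}\label{eq:directional}
\text{every cluster point $\xi$ of }\xi_t\in\partial_Ar_i(y_t)\text{ satisfies }\xi\in K_i\text{ and }\langle\xi,u\rangle=m_i .
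\end{equation}
Indeed, the graph of the subdifferential is closed, and monotonicity gives $\langle\xi_t-\xi',(y_t-x)/t\rangle\ge0$ for all $\xi'\in K_i$.

For $t>0$, choose a rational hyperplane $A_t$ of $A$ that passes within $t^2$ of $x+tu$ and has a unit normal $u_t\in V$ with $\|u_t-u\|\le t$. Let $P_t$ and $P$ be the orthogonal projections of $V$ onto $V\cap u_t^\perp$ and $V\cap u^\perp$. Let $x_t$ minimize
\[
\big[\bar r(y)-\bar r(x)-\langle g,y-x\rangle\big]+\frac1{2t}\|y-x-tu\|^2
\qquad\text{over }y\in A_t .
\]
The bracket is nonnegative and Lipschitz on $A$, and it is $o(t)$ at $y=x+tu$. The minimum is therefore $o(t)$, which gives $x_t=x+tu+o(t)$. By optimality,
\[
g_t:=P_t\Big(g-\frac{x_t-x-tu}t\Big)\in\partial_{A_t}\bar r(x_t),\qquad g_t\to Pg .
\]

We next show that
\begin{equation}\label{eq:slack}
\limsup_{t\downarrow0}\Delta_{A_t}(x_t,g_t)\le\Delta_A(x,g).
\end{equation}
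Write the maximizers defining $\Delta_{A_t}(x_t,g_t)$ as $P_t\chi_{i,t}$ and $P_t\xi_{i,t}$, with $\chi_{i,t},\xi_{i,t}\in\partial_Ar_i(x_t)$. Pass to a sequence that realizes the upper limit and along which these bounded vectors converge. By \eqref{eq:directional}, their limits $\chi_i,\xi_i$ lie in $K_i$ and both have component $m_i$ along $u$. Hence
\[
\frac1N\sum_i\xi_i=Pg+\langle g,u\rangle u=g,\qquad
\|P\chi_i\|^2-\|P\xi_i\|^2=\|\chi_i\|^2-\|\xi_i\|^2 .
\]
This proves \eqref{eq:slack}.

Apply (b) in $A_t$ with target $P_tb$. It provides $\hat x_t\in\mathcal Z\cap A_t$ with $\|\hat x_t-x_t\|\le t^2$, and $\hat g_t\in\partial_A\bar r(\hat x_t)$, such that
\[
\|P_t(\hat g_t-b)\|^2\le\|g_t-P_tb\|^2+\Delta_{A_t}(x_t,g_t)+t .
\]
Since $\hat x_t=x+tu+o(t)$, property \eqref{eq:directional} gives $\langle\hat g_t,u_t\rangle\to\langle g,u\rangle$. Therefore
\[
\limsup_{t\downarrow0}\|\hat g_t-b\|^2\le\langle g-b,u\rangle^2+\|P(g-b)\|^2+\Delta_A(x,g).
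\]
As $\hat x_t\to x$, this proves \eqref{eq:reduction}.

\emph{Part (b).}
Suppose first that some $K_i$ has nonempty interior in $V$. Then $x+K_i$ contains a rational point $q$ of $A$, and \eqref{eq:list} returns $x$. Thus $x\in\mathcal Z$ and $\varrho_A(x,b)\le\|g-b\|$.

Otherwise, each $K_i$ lies in a translate of $V\cap v_i^\perp$ for some unit $v_i\in V$. Take $e$ from \eqref{eq:admissible}. Let $g^0$ and $g^1$ be the endpoints of the possibly degenerate chord $K\cap(g+\R e)$, and write $g=(1-\vartheta)g^0+\vartheta g^1$ with $\vartheta\in[0,1]$. Let $(\xi_i^0)$ and $(\xi_i^1)$ be maximizers in the slacks at $g^0$ and $g^1$. Their convex combination is feasible at $g$, and the optimal $\chi_i$ do not depend on $g$. Hence $\Psi(g):=\|g-b\|^2+\Delta_A(x,g)$ satisfies
\[
\Psi(g)\ge(1-\vartheta)\Psi(g^0)+\vartheta\Psi(g^1)
+\vartheta(1-\vartheta)\Big(\sum_iw_i\|\xi_i^1-\xi_i^0\|^2-\|g^1-g^0\|^2\Big).
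\]
The vectors $\xi_i^1-\xi_i^0$ are orthogonal to $v_i$, and their average $g^1-g^0$ is parallel to $e$. By \eqref{eq:admissible}, the last term is nonnegative. Thus $\Psi(g^j)\le\Psi(g)$ for one endpoint $g^j$, and part (a) applies to that boundary point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $A=\R^d$ and $b=-\nabla\bar f(x^\star)\in K=\partial\bar r(x^\star)$. Since $\nabla\bar f$ is continuous, it suffices to prove $\varrho_A(x^\star,b)\le\ell_\star G$. Apply Lemma~\ref{lem:reduction}(b) with $g=b$ and each of the two $d$-admissible choices in Lemma~\ref{lem:weights}. Their weights sum to $1-1/d$ and $(1-1/N)^2$, which proves the claim for $d\ne2$.

Let $d=2$. If some $\partial r_i(x^\star)$ has nonempty interior, then $x^\star\in\mathcal Z$, as above. Otherwise each is a segment of length at most $2G$, orthogonal to some unit vector $v_i$. By \eqref{eq:kappa}, there is a unit vector $u$ along which $K$ has width at most
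\[
\frac{2G}N\sum_i\dist(u,\R v_i)\le2G\kappa(N,2).
\]
One endpoint $g$ of the chord $K\cap(b+\R u)$ therefore satisfies $\|g-b\|\le G\kappa(N,2)$. Lemma~\ref{lem:reduction}(a), with zero weights, gives $\varrho_A(x^\star,b)\le\|g-b\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}(b)]
Nodes $1,\dots,k$ write the parameters of their regularizers. Node $k+1$ then runs the proximal-gradient method from the origin on
\[
\widetilde F=\bar f+\frac1N\sum_{i\le k+1}r_i
\]
and announces each iterate. In one iteration it writes the current point and every node writes its gradient, which takes $(N+1)d$ real messages. All these operations are definable. Since $0\le\widetilde F\le F$, the bound \eqref{eq:pg} shows that within $T$ iterations $\widetilde F$ has a subgradient of norm at most $\epsilon G$ at some iterate. Each of the $N-k-1$ omitted regularizers adds at most $G/N$ to this norm. At that iterate, $\Res\le(\epsilon+1-\frac{k+1}N)G=\ell G$.
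\end{proof}

\end{document}
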